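# Overflow Probability of Variable-Length Codes When the Decoder Does Not Know the Cost Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless prefix coding over a finite code alphabet when the cost of a symbol may depend on the preceding symbols. The encoder knows the whole cost function. The decoder knows only a compact set $\mathcal A$ of positive vectors containing every conditional cost vector. For general sources we determine the minimax overflow probability, up to a logarithmic shift of the threshold and a factor tending to one. The answer involves the least cost capacity $\alpha$ in $\mathcal A$ and a second single-letter capacity $\beta\le\alpha$. For $M$ equiprobable messages and $1/M\le\varepsilon\le1/2$, the optimal threshold for overflow probability below $\varepsilon$ is
$$\frac1\alpha\log(\varepsilon M)+\frac1\beta\log\frac1\varepsilon+O(\log\log M).$$
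The first-order and second-order thresholds equal those of a decoder that knows the worst cost function. A logarithmic loss is unavoidable if two vectors in $\mathcal A$ attain $\alpha$. We also determine the optimal threshold for a prescribed overflow exponent. For finite-alphabet i.i.d. sources of positive entropy, ignorance of the cost function raises this threshold exactly when no vector in $\mathcal A$ dominates all others and the exponent exceeds an explicit critical value.

## I. Introduction

Coding with unequal symbol costs goes back to Shannon [2]. The minimum average cost was found by Krause [3] for i.i.d. sources and by Han and Uchida [4] for general sources. Merhav [5] studied a different criterion, the probability that the codeword length exceeds a threshold. Uchida and Han [6] extended it to costs and found the optimal threshold for a given exponent. Nomura [1] showed that, up to an additive constant in the threshold, the overflow problem is equivalent to fixed-length coding. The same paper gives the first-order and second-order thresholds. Later work allows decoding errors [8], [9].

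The results of [1] extend to costs that depend on the preceding symbols, provided that the conditional cost capacity is constant ([1, Sec. VII], [7]). This class of cost functions is very large, yet the optimal thresholds depend on it only through that one number. The codes, on the other hand, depend on the entire cost function. Costs are paid by the sender, and the receiver may have no means of observing them. It is therefore natural to ask whether *one decoder* can serve all of these cost functions.

In this paper we answer that question, without assuming constant capacity. The main result, Theorem 4.1, is an equivalence theorem for such *blind* decoders. It says that an overflow probability $\varepsilon$ forces about $\log(1/\varepsilon)$ digits of the message to be bought at price $1/\beta$ in place of $1/\alpha$. This effect is invisible in the first and second orders, but it changes the overflow exponent. When $\mathcal A$ is a single vector, $\beta=\alpha$ and our formulas reduce to those of [1] and [6].

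The closest related problem is coding for memories whose defects are known only to the encoder, introduced by Kuznetsov and Tsybakov [10]. Gabizon and Shaltiel [11] connected it with dispersers. Con, Gabrys and Yaakobi [12] removed the decoder's knowledge of the number of defects. There the block length is fixed, and the defects do not depend on what is written. Our cost functions of constant capacity correspond to the generalized Santha–Vazirani sources of [13], [14], which were studied for randomness extraction. To our knowledge, the overflow problem with a blind decoder has not been considered.

Several of our tools have known origins. Lemma 3.2 adapts list reduction from zero-error feedback coding [16], [17] and Berlekamp's use of weights [18]. Lemma 3.3 uses the standard random construction of dispersers [15]. The adversary in Lemma 3.4 is in the spirit of [13].

Section II sets up the problem and defines $\beta$. Section III contains the key lemmas, and Section IV the equivalence theorem. Section V treats the first-order and second-order thresholds, and Section VI the exponent. Section VII lists what remains open.

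## II. Variable-Length Coding with a Blind Decoder

### A. Cost functions and overflow probability

A general source is a sequence $\mathbf X=\{X^n\}_{n\ge1}$, where $X^n$ has an arbitrary distribution on $\mathcal X^n$ and $\mathcal X$ is countable [20]. The code alphabet is $\mathcal U=\{1,\dots,K\}$ with $K\ge2$, and $\log$ has base $K$. The set $\mathcal U^*$ of finite strings includes the null string $\lambda$. A probability vector $q$ on $\mathcal U$ is extended to strings by multiplication.

Fix a nonempty compact set $\mathcal A\subset(0,\infty)^K$, with smallest entry $c_{\min}$ and largest entry $c_{\max}$. The *cost capacity* $\alpha(a)$ of a vector $a$ is the positive root of $\sum_uK^{-\alpha(a)a(u)}=1$. Put
$$\alpha=\min_{a\in\mathcal A}\alpha(a),$$
and let $a_0$ attain the minimum. Unless stated otherwise, constants depend only on $\mathcal A$.

A *cost function* $c$ assigns a vector $c(\cdot|\mathbf v)\in\mathcal A$ to every $\mathbf v\in\mathcal U^*$. The cost of a string is $c(u_1\cdots u_l)=\sum_ic(u_i|u_1\cdots u_{i-1})$. Let $\mathcal C$ be the set of all cost functions, and let $c_0$ be the one that always uses $a_0$.

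**Definition 2.1.** A *decoder* is a map $\psi$ from a prefix-free set $S$ of nonnull strings to a set of messages. The cost of a message $m$ is
$$c_\psi(m)=\min\{c(\mathbf u):\mathbf u\in S,\ \psi(\mathbf u)=m\},$$
with $\min\emptyset=\infty$.

Thus the encoder, knowing $c$, sends the cheapest word that decodes correctly. For each $c$ the result is an ordinary lossless prefix code. The costs seen after any initial string again form a member of $\mathcal C$. We may therefore concatenate decoders and add cost bounds that hold throughout $\mathcal C$.

**Definition 2.2.** The *blind* and *informed* overflow probabilities are
$$\varepsilon_n^B(\eta)=\inf_\psi\sup_{c\in\mathcal C}\Pr\{c_\psi(X^n)>\eta\},\qquad
\varepsilon_n^I(\eta)=\sup_{c\in\mathcal C}\inf_\psi\Pr\{c_\psi(X^n)>\eta\},$$
where $\psi$ ranges over decoders onto $\mathcal X^n$.

Rank the source strings of positive probability in nonincreasing order of probability, and let $J_n$ be the rank of $X^n$. Then
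$$F_n(s)=\Pr\{J_n>K^s\}$$
is the least error probability of a fixed-length code with at most $K^s$ codewords.

For $t\ge0$ let $T_c(t)=\{\mathbf v:c(\mathbf v)\le t\}$. Let $V_c(t)$ consist of the one-symbol extensions of its members that lie outside it. This is a complete prefix-free set, its costs lie in $(t,t+c_{\max}]$, and $|T_c(t)|<|V_c(t)|\le K|T_c(t)|$.

Every $a\in\mathcal A$ satisfies $\sum_uK^{-\alpha a(u)}\ge1$. Hence $\sum_{\mathbf v\in V_c(t)}K^{-\alpha c(\mathbf v)}\ge1$, with equality for $c_0$. It follows that
$$|V_c(t)|>K^{\alpha t},\qquad |V_{c_0}(t)|\le K^{\alpha(t+c_{\max})}.\tag{1}$$

As in [1, Sec. III], we obtain
$$\varepsilon_n^I(\eta+2c_{\max})\le F_n(\alpha\eta)\le\varepsilon_n^I(\eta)\le\varepsilon_n^B(\eta).\tag{2}$$
For the first inequality, flag the $\lfloor K^{\alpha\eta}\rfloor$ most probable strings with one symbol and encode them using (1). The second is the Kraft inequality for $c_0$.

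### B. Blind cost capacity

**Definition 2.3.** A probability vector $q$ is *$b$-admissible* if for every probability vector $p$ there is an $a\in\mathcal A$ such that
$$p(u)\le q(u)K^{b\,a(u)}\quad\text{for all }u\in\mathcal U.\tag{3}$$
The *blind cost capacity* $\beta$ is the least $b\ge0$ for which a $b$-admissible vector exists.

Write $\bar a(u)=\max_{a\in\mathcal A}a(u)$. The following facts are proved in Appendix A.

**Proposition 2.1.**

1. The least $b$ exists, admissible vectors are strictly positive, and $0<\alpha(\bar a)\le\beta\le\alpha$.
2. $\beta=\alpha$ if and only if $\bar a\in\mathcal A$.
3. If $K=2$, then $\beta=\alpha(\bar a)$.
4. If $\mathcal A$ consists of the permutations of a vector with entries $a_1\ge\dots\ge a_K$, then $\beta=\max_j a_j^{-1}\log(K/j)$.

In particular, $\beta<\alpha$ whenever $\mathcal A$ has at least two members and constant capacity. Both bounds on $\beta$ can be strict. For the permutations of $(3,1,1)$ we have $3^{\alpha(\bar a)}\approx1.44$, $3^\beta=1.5$ and $3^\alpha\approx2.21$.

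## III. Key Lemmas

### A. Construction of blind decoders

A blind decoder cannot tell when a cost budget has been spent. Announcing the length in advance does not settle this, because the announcement itself changes all later costs. The first lemma deals with this difficulty.

**Lemma 3.1.** For every $\eta\ge0$ there is a decoder $\tau$ with values in $\mathcal U^*$ that has the following property. For each $c\in\mathcal C$ there is a $c'\in\mathcal C$ such that
$$c_\tau(\mathbf v)\le\eta+O(\log(\eta+2))\quad\text{for all }\mathbf v\in T_{c'}(\eta).$$

*Proof.* The decoder keeps a level $j$. Initially $j$ is the least nonnegative integer with $c_{\max}2^{j+1}>\eta+c_{\max}$. The decoder repeatedly reads a control symbol:

- Symbol 1 announces a block of $2^j$ payload symbols.
- Symbol 2 lowers $j$ by one, or closes the payload if $j=0$.

After the payload is closed, a fixed-length field gives an integer $l\le\eta/c_{\min}$, and $\tau$ outputs the first $l$ payload symbols. The valid strings form a prefix-free set.

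Given $c$, the encoder chooses control symbols as follows. Let $\kappa$ be the cost paid so far for payload symbols. It sends 1 if $\kappa+c_{\max}2^j\le\eta+c_{\max}$, and sends 2 otherwise.

This rule uses only the past. Hence a payload prefix $\mathbf v$ determines the whole string $\sigma(\mathbf v)$ sent before the next payload symbol, if there is one. In that case set $c'(\cdot|\mathbf v)=c(\cdot|\sigma(\mathbf v))$. For all other $\mathbf v$ set $c'(\cdot|\mathbf v)=a_0$. Then $\kappa$ always equals the $c'$-cost of the current payload.

The payload closes with $\eta<\kappa\le\eta+c_{\max}$. So if $c'(\mathbf v)\le\eta$ and the encoder feeds in $\mathbf v111\cdots$, the payload extends $\mathbf v$, and the encoder can set $l=|\mathbf v|$.

On entering level $j$, the remaining budget $\eta+c_{\max}-\kappa$ is less than $c_{\max}2^{j+1}$. Each level therefore has at most $2c_{\max}/c_{\min}$ blocks. The control symbols and the last field together have length $O(\log(\eta+2))$. ∎

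**Lemma 3.2.** For every $M\ge1$ there is a decoder $\psi$ for $M$ messages such that, for all $c\in\mathcal C$ and all $m$,
$$c_\psi(m)\le\frac1\beta\log M+O(\log(2+\log M)).$$

*Proof.* We first put Definition 2.3 in dual form. Let $Z=K^{\beta c_{\max}}$ and consider the nonempty compact set
$$\mathcal Z=\{z\in[0,Z]^K:\text{ for every }a\in\mathcal A\text{ some }u\text{ has }z(u)\ge K^{\beta a(u)}\}.$$
We claim that there are $z_1,\dots,z_d\in\mathcal Z$ and a probability vector $\pi$ with
$$\sum_j\pi_jz_j(u)\le1\quad\text{for all }u.\tag{4}$$

Suppose not, and strictly separate the convex hull of $\mathcal Z$ from $(-\infty,1]^K$. This gives a probability vector $q$ and $\delta>0$ with $q\cdot z>1+\delta$ on $\mathcal Z$. After a small perturbation, $q$ is strictly positive.

Choose $b\in(0,\beta)$ with $g=K^{(\beta-b)c_{\max}}\le1+\delta$. Since $q$ is not $b$-admissible, there is a $p$ such that for every $a\in\mathcal A$ some $u$ has $p(u)/q(u)>K^{ba(u)}$. Then $z(u)=\min\{Z,gp(u)/q(u)\}$ defines a member of $\mathcal Z$ with $q\cdot z\le g$. This contradiction proves (4).

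Replace by zero every entry of the $z_j$ that is below $K^{\beta c_{\min}}$. This preserves (4) and membership in $\mathcal Z$.

Next we define weights $W_{\mathbf v}(m)$, independently of the cost function, starting from $W_\lambda(m)=1$. Call $m$ *active* at $\mathbf v$ if $0<W_{\mathbf v}(m)<M$, and *listed* at $\mathbf v$ if $W_{\mathbf v}(m)\ge M$.

Let $W$ be the total active weight at $\mathbf v$. Divide the active messages into groups $G_1,\dots,G_d$ so that $G_j$ has weight at most $\pi_jW+M$. To do so, lay the weights end to end, cut $[0,W)$ in the proportions $\pi$, and assign each message by its left endpoint. Put
$$W_{\mathbf vu}(m)=W_{\mathbf v}(m)z_j(u)\quad\text{for }m\in G_j,$$
and put $W_{\mathbf vu}(m)=0$ if $m$ is not active at $\mathbf v$.

By (4), the total weight grows by at most $dZM$ from a string to each of its children. All weights are below $ZM$, and a positive weight at depth $k$ is at least $K^{\beta c_{\min}k}$. So positive weights occur only at depths $k=O(1+\log M)$. At any string, at most $1+dZk=O(1+\log M)$ messages are listed.

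Now fix $c'\in\mathcal C$ and $m$, and start at $\lambda$. While $m$ is active at $\mathbf v$, say in $G_j$, append a symbol $u$ with $z_j(u)\ge K^{\beta c'(u|\mathbf v)}$. This maintains $W_{\mathbf v}(m)\ge K^{\beta c'(\mathbf v)}$. The walk therefore ends at a string $\mathbf v$ where $m$ is listed, and
$$c'(\mathbf v)\le\beta^{-1}\log M+c_{\max}.$$
Send $\mathbf v$ by Lemma 3.1, using the $c'$ that it supplies. Then send the position of $m$ in the list in a fixed-length field. ∎

**Lemma 3.3.** For integers $1\le N\le M$ there is a decoder $\psi$ for $M$ messages with the following property. For every $c\in\mathcal C$, all but at most $N-1$ messages satisfy
$$c_\psi(m)\le\frac1\alpha\log N+\frac1\beta\log\frac MN+O(\log(2+\log M)).$$

*Proof.* Let $D=\lceil(M/N)(K+\ln M)\rceil$. Attach to each string a list of $D$ messages, all drawn independently and uniformly.

There are at most $2^{KN}$ prefix-closed sets of $N$ strings, since such a set is described by recording, in breadth-first order, which children are present. The probability that the lists of some such set all avoid some set of $N$ messages is at most
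$$2^{KN}M^N(1-N/M)^{ND}\le(2/e)^{KN}<1.$$
Fix lists for which this does not happen.

Let $t=\alpha^{-1}\log(KN)$. By (1), for every $c'\in\mathcal C$ the set $T_{c'}(t)$ contains a prefix-closed set of $N$ strings. Its lists contain all but at most $N-1$ messages. To encode one of these messages, send a string $\mathbf v\in T_{c'}(t)$ whose list contains it, using Lemma 3.1. Then send its position among the $D$ entries, using Lemma 3.2. Adding the two costs gives the bound. ∎

### B. Construction of unfavorable cost functions

Fix a $\beta$-admissible vector $q$.

**Lemma 3.4.** For every prefix-free set $B\subset\mathcal U^*$ there is a $c\in\mathcal C$ such that $K^{-\beta c(\mathbf u)}\le q(B)$ for all $\mathbf u\in B$.

*Proof.* Put $f(\mathbf v)=\sum_{\mathbf w:\mathbf{vw}\in B}q(\mathbf w)$. If $\mathbf v$ is a proper prefix of a member of $B$, then $p(u)=q(u)f(\mathbf vu)/f(\mathbf v)$ is a probability vector. Let $c(\cdot|\mathbf v)$ be a vector satisfying (3) for this $p$, and use $a_0$ at all other strings.

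Along each member of $B$ we then have $f(\mathbf vu)\le f(\mathbf v)K^{\beta c(u|\mathbf v)}$. Multiplying these inequalities gives $1=f(\mathbf u)\le q(B)K^{\beta c(\mathbf u)}$. ∎

The next lemma forces the two prices to add. The cost function follows $c_0$ until cost $t$ is exceeded, and then works against a randomly chosen set of messages.

**Lemma 3.5.** There is a constant $A_0$ such that, for every source and all $t,y\ge0$,
$$\varepsilon_n^B(t+y)\ge\tfrac18K^{-\beta y}F_n\big(\alpha t+\beta y+\log(A_0(t+1))\big).$$

*Proof.* Fix a decoder $\psi:S\to\mathcal X^n$. Put
$$T=T_{c_0}(t),\quad V=V_{c_0}(t),\quad \theta=K^{-\beta y},\quad L=2+2\ln(2|V|).$$
For $\mathbf v\in V$ let $\mu_{\mathbf v}(\mathbf x)$ be the sum of $q(\mathbf w)$ over all $\mathbf w$ with $\mathbf{vw}\in S$ and $\psi(\mathbf{vw})=\mathbf x$. Since $S$ is prefix-free, $\sum_{\mathbf x}\mu_{\mathbf v}(\mathbf x)\le1$.

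Let $H$ be the set of source strings that have a codeword in $T$, or that satisfy $\mu_{\mathbf v}(\mathbf x)>\theta/L$ for some $\mathbf v\in V$. By (1),
$$|H|\le|T|+|V|L/\theta\le A_0(t+1)K^{\alpha t+\beta y}.\tag{5}$$

Form a random set $G$ by including each $\mathbf x\notin H$ independently with probability $\theta/4$. Call $G$ *good* if $\mu_{\mathbf v}(G)<\theta$ for every $\mathbf v\in V$.

The variable $Y_{\mathbf v}=(L/\theta)\mu_{\mathbf v}(G)$ is a sum of independent $[0,1]$-valued variables with total mean at most $L/4$. Conditioning on $\mathbf x\in G$ affects only one summand. Markov's inequality for $e^{Y_{\mathbf v}}$ gives
$$\Pr\{Y_{\mathbf v}\ge L\mid\mathbf x\in G\}\le\exp\{1+(e-1)L/4-L\}\le e^{1-L/2}=\frac1{2|V|}.$$
So for each $\mathbf x\notin H$, the probability that $G$ is good and contains $\mathbf x$ is at least $\theta/8$. Averaging over $\mathbf x$, we find a good $G$ with
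$$P_{X^n}(G)\ge\frac\theta8P_{X^n}(H^c)\ge\frac\theta8\Pr\{J_n>|H|\}.\tag{6}$$

Define $c$ to use $a_0$ at every string of $T$. From each $\mathbf v\in V$ onward, use the cost function given by Lemma 3.4 for
$$B_{\mathbf v}=\{\mathbf w:\mathbf{vw}\in S,\ \psi(\mathbf{vw})\in G\}.$$
This set satisfies $q(B_{\mathbf v})<K^{-\beta y}$.

Every codeword of a member of $G$ lies outside $T$, so it has the form $\mathbf{vw}$ with $\mathbf v\in V$ and $\mathbf w\in B_{\mathbf v}$. Its two parts cost more than $t$ and $y$, respectively. Thus all of $G$ overflows, and (5) and (6) give the claim. ∎

## IV. Relationship between Blind Variable-Length Coding and Fixed-Length Coding

Define
$$\Gamma_n(\eta)=\sup_{0\le y\le\eta}K^{-\beta y}F_n\big(\alpha(\eta-y)+\beta y\big).$$
The term $y=0$ is $F_n(\alpha\eta)$, which by (2) describes the informed problem.

**Theorem 4.1 (Blind equivalence theorem).** There are constants $A$ and $\eta_0$, depending only on $\mathcal A$, such that for every source, every $n$ and every $\eta\ge\eta_0$,
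$$\varepsilon_n^B(\eta+A\log\eta)\le F_n(\alpha\eta)+\frac{\Gamma_n(\eta)}\eta\le\Big(1+\frac1\eta\Big)\Gamma_n(\eta),\tag{7}$$
$$\varepsilon_n^B(\eta-A\log\eta)\ge\Gamma_n(\eta).\tag{8}$$

*Proof.* (Direct Part) Let $I$ be the least integer with $2^I>K^{\alpha\eta}$, so that $I=O(\eta)$. For $0\le i<I$, class $i$ consists of the ranks $2^i,\dots,2^{i+1}-1$.

A fixed-length header names a class or an escape. The escape is followed by an arbitrary prefix code for $\mathcal X^n$. Source strings outside the classes have total probability at most $F_n(\alpha\eta)$. After header $i$ we use Lemma 3.3 with $M=2^i$ and the following $N$.

If $2^{i-1}\le K^{\beta\eta}$, take $N=1$. Every member of the class then costs at most $\eta+O(\log\eta)$.

Otherwise $2^{i-1}=K^s$, where $s=\alpha(\eta-y)+\beta y$ for some $y\in[0,\eta]$. Take
$$N=\left\lceil K^{\alpha(\eta-y)}/(\eta I)\right\rceil.$$
For $\eta\ge2$ we have $N\le K^{\alpha(\eta-y)}$ and $M/N\le2\eta IK^{\beta y}$. The cost bound of Lemma 3.3 is thus again at most $\eta+O(\log\eta)$.

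Each member of the class is no more probable than any of the ranks $2^{i-1}+1,\dots,2^i$. Its probability is therefore at most $K^{-s}F_n(s)$. For every $c$, the exceptional members have total probability at most
$$(N-1)K^{-s}F_n(s)\le\frac{K^{-\beta y}F_n(s)}{\eta I}\le\frac{\Gamma_n(\eta)}{\eta I}.$$
Summing over the classes proves (7).

(Converse Part) Let $\Delta=A\log\eta$. Enlarge $A$, and then $\eta_0$, so that $K^{\beta\Delta}\ge\max\{8,A_0(\eta+1)\}$ and $\Delta\le\eta$ for all $\eta\ge\eta_0$. Fix $y\in[0,\eta]$.

If $y\ge\Delta$, Lemma 3.5 applied to the pair $(\eta-y,\,y-\Delta)$ gives
$$\varepsilon_n^B(\eta-\Delta)\ge K^{-\beta y}F_n\big(\alpha(\eta-y)+\beta y\big).$$
If $y<\Delta$, the same inequality follows from $\varepsilon_n^B(\eta-\Delta)\ge F_n(\alpha(\eta-\Delta))$ and the monotonicity of $F_n$. Taking the supremum over $y$ proves (8). ∎

**Corollary 4.1.** Let $X^n$ be uniform on $M$ strings. As $M\to\infty$, uniformly in $1/M\le\varepsilon\le1/2$,
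$$\inf\{\eta:\varepsilon_n^B(\eta)<\varepsilon\}=\frac1\alpha\log(\varepsilon M)+\frac1\beta\log\frac1\varepsilon+O(\log\log M).$$

*Proof.* The upper bound is Lemma 3.3 with $N=\lceil\varepsilon M\rceil$, together with an escape as above. For the lower bound take $y=\beta^{-1}\log(1/(2\varepsilon))$ and $\eta=y+\alpha^{-1}\log(\varepsilon M)$. Then $\Gamma_n(\eta)\ge2\varepsilon\Pr\{J_n>M/2\}\ge\varepsilon$, and (8) applies. ∎

**Remark 4.1.** The case $\varepsilon=1/M$ gives the operational meaning of $\beta$. It is the number of digits per unit cost that can be sent to a blind decoder when no message may overflow.

## V. First-Order and Second-Order Thresholds

### A. General formulas

**Definition 5.1.** For $0\le\varepsilon<1$, let $R^B(\varepsilon|\mathbf X)$ be the infimum of all $R>0$ with $\limsup_n\varepsilon_n^B(nR)\le\varepsilon$. For $R>0$, let $L^B(\varepsilon,R|\mathbf X)$ be the infimum of all real $L$ with $\limsup_n\varepsilon_n^B(nR+L\sqrt n)\le\varepsilon$.

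**Theorem 5.1.** Write $\imath_n=-\log P_{X^n}(X^n)$. For every general source,
$$R^B(\varepsilon|\mathbf X)=\inf\Big\{R>0:\limsup_{n\to\infty}\Pr\{\imath_n\ge\alpha nR\}\le\varepsilon\Big\},$$
$$L^B(\varepsilon,R|\mathbf X)=\inf\Big\{L:\limsup_{n\to\infty}\Pr\{\imath_n\ge\alpha(nR+L\sqrt n)\}\le\varepsilon\Big\}.$$

*Proof.* The string of rank $k$ has probability at most $1/k$, and at most $K^s$ strings have rank at most $K^s$. Hence
$$\Pr\{\imath_n\ge s+\log n\}-1/n\le F_n(s)\le\Pr\{\imath_n\ge s\}.$$
Combine this with (2), (7) and $\Gamma_n\le1$. For fixed $R>0$ and $L$, and $\eta=nR+L\sqrt n$, we get
$$\Pr\{\imath_n\ge\alpha\eta+\log n\}-o(1)\le\varepsilon_n^B(\eta)\le\Pr\{\imath_n\ge\alpha\eta-O(\log n)\}+o(1).$$
An arbitrarily small change in $R$, or in $L$, absorbs the logarithmic terms. ∎

These are the formulas of [1, Secs. V and VI] for the known cost function $c_0$. The evaluations given there for i.i.d. and mixed sources therefore apply to blind decoders as well.

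### B. Necessity of a logarithmic loss

The shift in (2) is a constant. The shift in (7) cannot in general be made constant.

**Theorem 5.2.** Suppose that $\mathcal A$ contains two distinct vectors of cost capacity $\alpha$. Then there is a constant $A_1$ such that, for every source and every $\eta\ge1$,
$$\varepsilon_n^B(\eta)\ge F_n\big(\alpha\eta-\tfrac12\log\eta+A_1\big).$$

The proof is in Appendix B. Under this hypothesis, let $X^n$ be uniform on $K^n$ strings and fix $\varepsilon\in(0,1)$. The optimal informed threshold is $n/\alpha+O(1)$ by (2). The optimal blind threshold is $n/\alpha+\Theta(\log n)$ by (7) and Theorem 5.2.

## VI. Threshold for a Prescribed Overflow Exponent

### A. General formula

**Definition 6.1.** For $r>0$, with $\inf\emptyset=\infty$, put
$$R_e^B(r|\mathbf X)=\inf\Big\{R>0:\liminf_{n\to\infty}\frac1n\log\frac1{\varepsilon_n^B(nR)}\ge r\Big\},$$
$$h(r)=\inf\Big\{s>0:\liminf_{n\to\infty}\frac1n\log\frac1{F_n(ns)}\ge r\Big\}.$$

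Thus $h(r)$ is the optimal fixed-length rate for error exponent $r$. By (2), the informed threshold is $h(r)/\alpha$, as in [6].

**Theorem 6.1.** For every general source and every $r>0$,
$$R_e^B(r|\mathbf X)=\sup_{0<\xi\le r}\min\left\{\frac{h(\xi)}\beta,\ \frac{h(\xi)}\alpha+\Big(\frac1\beta-\frac1\alpha\Big)(r-\xi)\right\}.\tag{9}$$

*Proof.* By the exponent of a sequence $p_n$ we mean $\liminf_n n^{-1}\log(1/p_n)$. Given $R$, write $s(y)=\alpha(R-y)+\beta y$ for $0\le y\le R$.

(Direct Part) Let $R$ exceed the right side of (9). We claim that $K^{-n\beta y}F_n(ns(y))$ has exponent at least $r$ for each fixed $y\in[0,R]$.

This is clear if $\beta y\ge r$. Otherwise put $\xi=r-\beta y$. Then $R$ exceeds one of the two terms in the minimum. The first case gives $h(\xi)<\beta R\le s(y)$, and the second gives $h(\xi)<s(y)$ directly. So $F_n(ns(y))$ has exponent at least $\xi$, which proves the claim.

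Rounding $y$ up to a finite grid of mesh $\delta$ reduces $K^{-n\beta y}F_n(ns(y))$ by at most a factor $K^{n\beta\delta}$. Hence $\Gamma_n(nR)$ has exponent at least $r-\beta\delta$ for every $\delta>0$. By (7), every threshold larger than $R$ is achievable.

(Converse Part) Let $R>R_e^B(r|\mathbf X)$. By (8), $\Gamma_n(nR)$ has exponent at least $r$. Given $\xi\in(0,r]$, put $y=\min\{R,(r-\xi)/\beta\}$. Then $F_n(ns(y))$ has exponent at least $r-\beta y\ge\xi$, so $h(\xi)\le s(y)$.

If $y=R$, this says that $R$ is at least the first term in the minimum. Otherwise it says that $R$ is at least the second. ∎

### B. Computation for i.i.d. sources

For an i.i.d. source with distribution $P$ on a finite alphabet, the fixed-length error exponent theorem [19] gives
$$h(\xi)=\max\{H(Q):D(Q\|P)\le\xi\},$$
where $H$ is entropy and $D$ is relative entropy. This function is continuous, concave and nondecreasing on $[0,\infty)$.

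If $\beta=\alpha$, then (9) equals $h(r)/\alpha$ and nothing is lost. If $\beta<\alpha$, define
$$\Lambda=\log\sum_xP(x)^{1-\beta/\alpha},\qquad Q^*(x)=K^{-\Lambda}P(x)^{1-\beta/\alpha},$$
$$r_1=D(Q^*\|P),\qquad r_2=r_1+H(Q^*).$$

**Theorem 6.2.** Let $\mathbf X$ be i.i.d. on a finite alphabet with $H(P)>0$, and let $\beta<\alpha$. For $r>0$,
$$R_e^B(r|\mathbf X)=\begin{cases}h(r)/\alpha,&r\le r_1,\\[2pt]
\Lambda/\beta+(1/\beta-1/\alpha)\,r,&r_1\le r\le r_2,\\[2pt]
h(\xi_r)/\beta,&r\ge r_2,\end{cases}$$
where $\xi_r$ solves $\xi+h(\xi)=r$. This exceeds the informed threshold $h(r)/\alpha$ if and only if $r>r_1$.

*Proof.* By continuity we may allow $\xi=0$ in (9). Let $\xi_0$ be the least $\xi\ge0$ with $\xi+h(\xi)\ge r$. Since $h\ge H(P)>0$, we have $\xi_0<r$.

For $\xi<\xi_0$, the minimum in (9) is $h(\xi)/\beta$, which is at most its value at $\xi_0$. For $\xi\ge\xi_0$, the minimum is the second term. Therefore
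$$R_e^B(r|\mathbf X)=\Big(\frac1\beta-\frac1\alpha\Big)r+\max_{\xi_0\le\xi\le r}g(\xi),\qquad g(\xi)=\frac{h(\xi)}\alpha-\Big(\frac1\beta-\frac1\alpha\Big)\xi.$$

For every $Q$ supported on the support of $P$,
$$\frac{H(Q)}\alpha-\Big(\frac1\beta-\frac1\alpha\Big)D(Q\|P)=\frac{\Lambda-D(Q\|Q^*)}\beta.$$
It follows that the concave function $g$ has its unique maximum $\Lambda/\beta$ at $r_1$, and that $h(r_1)=H(Q^*)$.

The maximum over $[\xi_0,r]$ is thus attained only at the point nearest to $r_1$. In the three stated ranges this point is $r$, $r_1$ and $\xi_0=\xi_r$, respectively. The choice $\xi=r$ gives $h(r)/\alpha$, and it is optimal exactly when $r\le r_1$. ∎

**Example 6.1.** Let $\mathcal A=\{(1,2),(2,1)\}$, so that the decoder does not know which of two symbols is currently the expensive one. Then $\alpha=\log_2\frac{1+\sqrt5}2$ and $\beta=1/2$. For fair coin flips, the informed threshold is $1/\alpha\approx1.440$ for every $r$. The blind threshold is
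$$\min\{1/\alpha+(2-1/\alpha)r,\ 2\}.$$
For $r\ge1$, sending the source bits uncoded is already optimal.

**Remark 6.1.** For finite $\mathcal A$, the loss in the exponent disappears if costs depend only on the position in the codeword. Put $M=\lfloor K^{\alpha\eta}\rfloor$ and $t=\alpha^{-1}\log(KM)$. The words of Lemma 3.1 with budget $t$ have length $O(\eta)$, so only $2^{O(\eta)}$ functions $c'$ arise. Attach random lists of length $D$ as in Lemma 3.3. A given message is absent from the lists of a given $T_{c'}(t)$ with probability at most $e^{-D}$. By the union bound, some $D=O(\eta)$ serves all messages and all $c'$. Overflow probability at most $F_n(\alpha\eta)$ is then achieved at threshold $\eta+O(\log\eta)$.

## VII. Concluding Remarks

With an informed decoder, the worst-case overflow problem is governed asymptotically by the single number $\alpha$. With a blind decoder it is governed by the pair $(\alpha,\beta)$. The second number does not affect the first-order or second-order threshold, but it enters when the overflow probability must decay exponentially.

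Three questions remain open. We have not determined the exact coefficient of the logarithmic loss. The decoder of Lemma 3.3 is chosen at random and is not efficient. Finally, our encoder knows the entire cost function, and we have not treated an encoder that learns each cost vector only when it is reached.

## Appendix A. Proof of Proposition 2.1

1) The vector $q(u)=K^{-\alpha a_0(u)}$ is $\alpha$-admissible. By compactness of $\mathcal A$, the admissible pairs $(b,q)$ form a closed set, so the least $b$ exists. Taking point masses for $p$ in (3) gives $q(u)\ge K^{-b\bar a(u)}$. Summing over $u$ gives $b\ge\alpha(\bar a)$.

2) If $\bar a\in\mathcal A$, then $\alpha=\alpha(\bar a)$ and part 1 applies. Otherwise there are $a'\in\mathcal A$ and $u_0$ with $a'(u_0)>a_0(u_0)$.

For $b$ slightly below $\alpha$, put $q(u)=K^{-ba_0(u)}$ for $u\ne u_0$, and give the remaining mass to $u_0$. As $b\uparrow\alpha$, we have $q(u_0)\to K^{-\alpha a_0(u_0)}$. With $\delta=K^{-\alpha c_{\max}}$, we can therefore choose $b<\alpha$ so that
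$$q(u_0)K^{ba'(u_0)}\ge1,\qquad q(u_0)K^{ba_0(u_0)}\ge1-\delta.$$
If $p(u_0)\le1-\delta$, then (3) holds with $a_0$. Otherwise $p(u)<\delta\le q(u)$ for all $u\ne u_0$, and (3) holds with $a'$. Thus $\beta<\alpha$.

3) Take $q(u)=K^{-\alpha(\bar a)\bar a(u)}$. For any $p$, at most one of the two symbols has $p(u)>q(u)$. Choose $a$ with $a(u)=\bar a(u)$ at that symbol.

4) The $j$th largest entry of $p$ is at most $1/j$. So the uniform vector is $b$-admissible if $K^{ba_j}\ge K/j$ for all $j$.

Conversely, let $q$ be $b$-admissible. Let $p$ be $q$ conditioned on its $j$ least probable symbols. On these symbols $p(u)/q(u)\ge K/j$, and every $a\in\mathcal A$ gives one of them a cost at most $a_j$. Hence $K^{ba_j}\ge K/j$. ∎

## Appendix B. Proof of Theorem 5.2

It suffices to show that for every prefix-free set $S$, some $c\in\mathcal C$ leaves only $O(K^{\alpha\eta}/\sqrt\eta)$ words of $S$ with cost at most $\eta$.

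Let $a\ne a'$ have capacity $\alpha$. After relabeling, $a(1)<a'(1)$. Choose $c$ at random by using $a$ or $a'$ at each position, independently and with equal probability. Let $k(\mathbf u)$ be the number of occurrences of symbol 1 in $\mathbf u$.

We first bound the words with small $k(\mathbf u)$. By continuity, there is an $\alpha'\in(0,\alpha)$ such that
$$\tfrac12K^{-\alpha'a(1)}+\sum_{u\ne1}K^{-\alpha'a(u)}\le1,$$
and likewise for $a'$. For every realization of $c$, it follows that
$$\sum_{\mathbf u\in S}2^{-k(\mathbf u)}K^{-\alpha'c(\mathbf u)}\le1.$$
Define $\gamma>0$ by $2^\gamma=K^{(\alpha-\alpha')/2}$. Then at most $K^{(\alpha+\alpha')\eta/2}$ words of $S$ have both $c(\mathbf u)\le\eta$ and $k(\mathbf u)<\gamma\eta$.

Now fix $\mathbf u$ with $k(\mathbf u)\ge\gamma\eta$. The probability vector $p(u)=\frac12(K^{-\alpha a(u)}+K^{-\alpha a'(u)})$ satisfies $\mathbb E K^{-\alpha c(\mathbf u)}=p(\mathbf u)$. Tilt the law of $c$ by the density $K^{-\alpha c(\mathbf u)}/p(\mathbf u)$. Then
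$$\Pr\{c(\mathbf u)\le\eta\}=p(\mathbf u)\,\widetilde{\mathbb E}\big[K^{\alpha c(\mathbf u)}\mathbf 1\{c(\mathbf u)\le\eta\}\big].$$

The choices at different positions remain independent under the tilted law. Condition on the choices at the positions where $u_i\ne1$. Then $c(\mathbf u)$ is a constant plus $a'(1)-a(1)$ times a binomial variable. That variable has $k(\mathbf u)$ trials and a fixed success probability in $(0,1)$, so each of its values has probability $O(1/\sqrt\eta)$. Summing a geometric series gives
$$\Pr\{c(\mathbf u)\le\eta\}=O\big(p(\mathbf u)K^{\alpha\eta}/\sqrt\eta\big).$$

Since $\sum_{\mathbf u\in S}p(\mathbf u)\le1$, the expected number of words of $S$ with cost at most $\eta$ is $O(K^{\alpha\eta}/\sqrt\eta)$. Some realization of $c$ meets this bound. ∎
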